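# When Does Bellman-Loss Matching Preserve Fitted Q-Iteration? A Threshold at Three Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Saket and Raghuveer distill an offline RL dataset by requiring the synthetic data to reproduce the Bellman loss of every bounded linear predictor. Their experiments then train policies by fitted Q-iteration (FQI), which does not minimize that loss. We ask whether matching Bellman losses to within $\varepsilon$ forces the FQI updates to match. For predictors with one affine head per action, the answer depends on the number $K$ of actions. For $K\ge3$ the updates match to within $O(\varepsilon\log^2(1/\varepsilon))$, uniformly in $K$, the dimension, the discount factor and the dataset sizes. This rate is optimal for every $K\ge 3$. For $K=2$ and datasets of size $n$, the optimal rate is $\Theta(\min\{1,n\sqrt\varepsilon\})$. For $K=1$ even exact matching gives no guarantee.

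These differences carry over to the learned policies. With three or more actions we obtain a performance guarantee for FQI on the synthetic data. With two actions, the losses can agree to within $O(1/n^2)$ while FQI is optimal on the training data and loses a constant fraction of the value range on the synthetic data. With decomposable feature-maps, the losses can agree exactly while FQI returns a worst policy.

## 1 Introduction

Dataset distillation replaces a training dataset by a small synthetic one on which models can be trained instead. For offline reinforcement learning (RL), Gupta, Saket and Raghuveer [1] proposed that the two datasets should have nearly the same Bellman loss
$$\mathbb E\big[(f(s,a)-r-\gamma\max_{a'}f(s',a'))^2\big]$$
for every bounded linear action-value predictor $f$. This suffices for a learner who minimizes the Bellman loss.

Few learners do so, because the minimizer is biased when transitions are stochastic [2]. The usual method, and the one used in the experiments of [1], is fitted Q-iteration (FQI) [3]. It freezes a predictor $f'$ inside the maximum and fits a second predictor $f$ to the resulting targets. FQI therefore depends on a loss with two arguments $(f,f')$, while the distillation criterion constrains only the diagonal $f=f'$. Does the diagonal control the rest?

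**Our Contributions.** We answer this question with matching upper and lower bounds, for the standard predictors that have one affine head per action on top of a state embedding.

**Three or more actions.** A Bellman-loss error of $\varepsilon$ changes the FQI equations by $O(\varepsilon\log^2(1/\varepsilon))$, with an absolute constant. Both logarithms are necessary. Under coverage, FQI on the synthetic dataset inherits the performance guarantee of FQI on the training dataset.

**Two actions.** Exact matching still determines FQI, but the dependence is unstable: the optimal bound for $n$ transitions is $\Theta(\min\{1,n\sqrt\varepsilon\})$. The instability can cost a constant fraction of the value range, even with a one-dimensional embedding, perfect coverage and Bellman completeness.

**One action, or decomposable feature-maps.** Here exact matching does not determine FQI. For the decomposable feature-maps of [1], it can exchange the best and the worst policy.

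**Lossless distillation.** We characterize the pairs of datasets with identical Bellman losses when $K\ge2$. In particular, an exact synthetic dataset must contain every next-state embedding of the training data.

## 2 Previous Related Work

**Dataset Distillation.** The problem was introduced in [4]. For offline RL, [5, 6] distill with behavioral cloning objectives, and [7] selects transitions using Bellman residuals. The closest work is [1], which introduced Bellman-loss matching and bounded the number of random predictors needed to enforce it. Its evidence concerning FQI is empirical. We use its problem definition, and our results hold however the synthetic dataset was produced.

**Bellman residuals and temporal differences.** Residual minimization and temporal-difference (TD) methods have different solutions [2, 8], and a small Bellman error can be a poor indicator of value error [9]. The TD update is not a gradient in general [10], although it is one for reversible chains [11]. Our one-action example is an instance of this classical obstruction. Lee and Yang [12] study the piecewise quadratic geometry of the Bellman residual for control, and Letcher et al. [13] recover transition models from Q-values. We know of no earlier result on recovering the TD update from the Bellman loss as a function of the predictor.

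**Maxima and ReLU networks.** The function $\max(0,p,q)$ is not a finite combination of ReLUs [14]. More generally, a maximum of $K$ affine functions need not be a combination of maxima of $K-1$ of them [15]. Width bounds for approximating maxima appear in [16], and weight norms are characterized through the Radon transform in [17]. Our Lemmas B.1 and D.2 are quantitative statements of this kind, and the identity behind Lemma B.1 is a Radon inversion formula.

## 3 Problem Definition

**Predictors and datasets.** Consider an MDP with actions $[K]$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Let $\psi$ embed states in the unit ball of $\mathbb R^d$. Except in Theorem 4.5(b), the feature-map is
$$\phi(s,a)=e_a\otimes(1,\psi(s)).$$
We record a transition $(s,a,r,s')$ as $(x,a,r,y)$, where $x=(1,\psi(s))$ and $y=(1,\psi(s'))$. Thus $\|x\|,\|y\|\le\sqrt2$. The basis vector of the constant coordinate is $e_0$. A dataset $D$ is a finite multiset of transitions, and $\mathbb E_D$ is the average over it.

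A predictor is a tuple $W=(w_1,\dots,w_K)$ of *heads* in $\mathbb R^{d+1}$, with $\|W\|^2=\sum_b\|w_b\|^2$. We write $Q_W(s,a)=w_a\cdot x$ and $h_W(y)=\max_b w_b\cdot y$.

**Bellman-loss matching.** Let
$$L(D,W)=\mathbb E_D\big[(w_a\cdot x-r-\gamma h_W(y))^2\big],\qquad \mathrm{err}_{\rm Bell}(D,D')=\sup_{\|W\|\le1}|L(D,W)-L(D',W)|.$$
The distillation problem of [1] is to make $\mathrm{err}_{\rm Bell}(D_{\rm train},D_{\rm syn})^2$ small.

**Fitted Q-iteration.** Let $I_b=\mathbf 1\{a=b\}$, and define
$$G_b(D,v,W)=\mathbb E_D\big[I_b\,x\,(v\cdot x-r-\gamma h_W(y))\big].$$
An FQI step maps $W$ to the least-squares fit $F_D(W)=(v_1,\dots,v_K)$ of the targets $r+\gamma h_W(y)$. Its normal equations are $G_b(D,v_b,W)=0$. Batch Q-learning, with or without a target network, moves head $b$ along $-G_b$. We measure the discrepancy between the updates on two datasets by
$$\mathrm{err}_{\rm TD}(D,D')=\max_b\ \sup_{\|v\|,\|W\|\le1}\|G_b(D,v,W)-G_b(D',v,W)\|.$$
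This quantity is always $O(1)$. The problem is to bound it in terms of $\mathrm{err}_{\rm Bell}$.

Throughout, $\varepsilon\in(0,1]$, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. The $\Theta(\cdot)$ statements in the abstract and introduction treat $\gamma$ as fixed.

## 4 Our Results

**Three or more actions.** Our main result is that the Bellman loss determines the updates stably.

**Theorem 4.1.** *Let $K\ge3$. If $\mathrm{err}_{\rm Bell}(D,D')\le\varepsilon$, then $\mathrm{err}_{\rm TD}(D,D')=O(\varepsilon\log^2(2/\varepsilon))$.*

Standard error propagation converts this into a guarantee for policies. Let $\mathcal T$ be the Bellman optimality operator, let $H=1/(1-\gamma)$, and take sup norms over the states and actions of the MDP. Call $D_{\rm train}$ *$(\kappa,\xi)$-adequate* if

- $\mathbb E_{D_{\rm train}}[I_bxx^{\sf T}]\succeq\kappa I$ for every $b$, where $\kappa>0$, and
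- $\|Q_{F_{D_{\rm train}}(W)}-\mathcal TQ_W\|_\infty\le\xi$ whenever $\|Q_W\|_\infty\le2H$.

**Theorem 4.2.** *Let $D_{\rm train}$ be $(\kappa,\xi)$-adequate. Put $\xi'=12H\kappa^{-3/2}\,\mathrm{err}_{\rm TD}(D_{\rm train},D_{\rm syn})$, and suppose $\xi+\xi'\le1$. After $t$ steps of FQI on $D_{\rm syn}$ from $W=0$, the greedy policy $\pi_t$ satisfies*
$$\|V^*-V^{\pi_t}\|_\infty\le2H^2(\gamma^t+\xi+\xi').$$
*In particular, for $K\ge3$, a Bellman-loss error of $\varepsilon$ adds $O(H^3\kappa^{-3/2}\varepsilon\log^2(2/\varepsilon))$ to this bound.*

**Lower Bound.** The rate in Theorem 4.1 cannot be improved for any $K$.

**Theorem 4.3.** *For every $K\ge3$ there is $c_K>0$ such that, for every $\varepsilon$, there are datasets with $d=K$ and*
$$\mathrm{err}_{\rm Bell}(D,D')\le\varepsilon,\qquad \mathrm{err}_{\rm TD}(D,D')\ge c_K\,\gamma\,\varepsilon\log^2(2/\varepsilon).$$

**Two actions.** Now any nontrivial bound must depend on the dataset size.

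**Theorem 4.4.** *Let $K=2$.*

*(a) If $|D|,|D'|\le n$ and $\mathrm{err}_{\rm Bell}(D,D')\le\varepsilon$, then $\mathrm{err}_{\rm TD}(D,D')=O\big(\min\{1,n\sqrt{\varepsilon/(1-\gamma)}\}\big)$.*

*(b) For all $n\ge24$ and $\varepsilon$, there are such datasets with $d=1$ and $\mathrm{err}_{\rm TD}(D,D')=\Omega(\gamma\min\{1,n\sqrt\varepsilon\})$.*

*(c) For every positive multiple $n$ of $24$, there are an MDP with $d=1$ and datasets of size $n$ such that $D_{\rm train}$ is $(1/2,0)$-adequate and $\mathrm{err}_{\rm Bell}(D_{\rm train},D_{\rm syn})\le48/n^2$, yet for all large $t$, FQI on $D_{\rm syn}$ has*
$$\|V^*-V^{\pi_t}\|_\infty\ge\gamma^2H/234.$$

**One action and decomposable feature-maps.** A feature-map is decomposable if $\phi(s,a)=\phi_1(s)+\phi_2(a)$. For such maps, [1] also matches the mean of $(\phi_1(s),\phi_2(a),r,\phi_1(s'))$. This extra condition does not protect FQI.

**Theorem 4.5.** *(a) For $K=1$ there are datasets of size $3$ with $\mathrm{err}_{\rm Bell}=0$ and $\mathrm{err}_{\rm TD}\ge\gamma\sqrt3/2$.*

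*(b) Let $K\ge2$ and let $\gamma$ be rational. There are a four-state MDP with feature-map $\phi(s,a)=(s,e_a)$ and datasets $D_{\rm train},D_{\rm syn}$ that have the same means as above and the same Bellman loss for every linear predictor, such that the following holds. FQI on $D_{\rm train}$ eventually returns an optimal policy. FQI on $D_{\rm syn}$ eventually returns a worst policy, which loses $\gamma^3H/9$ at every state.*

**Lossless distillation.** Finally, we identify exactly what the Bellman loss records.

**Theorem 4.6.** *Let $K\ge2$. Then $\mathrm{err}_{\rm Bell}(D,D')=0$ if and only if $D$ and $D'$ have the same averages of*

1. *$I_bxx^{\sf T}$, $I_brx$ and $r^2$, for every $b$;*
2. *$\mathbf 1\{y=\bar y\}I_bx$ and $\mathbf 1\{y=\bar y\}r$, for every $b$ and every vector $\bar y$.*

*In particular, if $D$ has $n$ transitions with distinct $y$, then the only such $D'$ of size at most $n$ is $D$ itself.*

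**Discussion of Our Results.** Although the minimizer of the Bellman loss is biased, Theorem 4.1 shows that the loss function as a whole contains the FQI updates. The theorem does not require every action to occur in the data. So the failures in Theorems 4.4 and 4.5(a) have a simple repair: add unused heads until there are three, and include them in the maximum during distillation. The original targets are recovered by repeating a head.

The bound in Theorem 4.1 does not depend on $\psi$ or $d$. It therefore applies to the last layer of a Q-network with a bounded hidden representation. If the online and target networks have different representations $\psi_1,\psi_2$, it applies with $\psi=(\psi_1,\psi_2)/\sqrt2$, provided the losses are matched for this wider network. Our upper bounds do use separate heads with bias terms. We make no claim about the particular networks in the experiments of [1], and we report no experiments of our own.

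**Organization of the Paper.** Section 5 sketches the main arguments. Appendix A contains two common lemmas, and Appendices B–G prove the theorems in order.

## 5 Overview of our Techniques

**Proof Outline of Theorem 4.1.** The difficulty is that $w_b$ occurs both in the prediction and inside the maximum. A sufficiently negative bias removes head $b$ from the maximum. The loss is then an ordinary quadratic in $w_b$, whose coefficients reveal the update for any target built from the other $K-1$ heads. To recover a maximum of all $K$ heads, we merge two heads into a varying linear combination and integrate over the combination. This costs two logarithms. The argument needs one head to silence, one to hold the combination, and at least one to compare it with, which explains the threshold at three.

**Proof Outline of Theorem 4.3.** We draw $K-1$ coordinates with random signs and with magnitudes spread over $J$ logarithmic scales. Except with probability of order $J^{-2}$, the sign of an affine function is decided by a single coordinate. A cell of a maximum of $K-1$ functions has only $K-2$ walls, so it is nearly uncorrelated with the parity of all $K-1$ signs. A maximum of $K$ functions can have constant correlation. One further coordinate separates two heads whenever their difference would be visible in the loss.

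**Proof Outline of Theorem 4.4.** With two actions, the update involves a vector field $C(u)=\sum_iz_i|u\cdot y_i|$, while the loss reveals its radial component $u\cdot C(u)$. We reconstruct the field along great circles, losing $O(\sqrt\varepsilon)$ on each linear piece. For the lower bound we swap part of the dynamics between the two actions. The change in the loss turns out to be the error of a midpoint quadrature rule, while the change in the update stays constant.

## 6 Conclusions

For predictors with one affine head per action, Bellman-loss matching preserves FQI uniformly in the dataset size exactly when there are at least three actions. We determined the optimal rate in $\varepsilon$ in every case, and showed that the failures affect the learned policy. Characterizing the general feature-maps for which a size-independent bound holds remains open.

## A Preliminaries for Appendix

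We write $t_+=\max(t,0)$ and $\langle f\rangle=\mathbb E_Df-\mathbb E_{D'}f$. Both lemmas below assume $\mathrm{err}_{\rm Bell}(D,D')\le\varepsilon$.

### A.1 Separating the reward

Let $Z_W=w_a\cdot x-\gamma h_W(y)$, so that $Z_{tW}=tZ_W$ for $t\ge0$.

**Lemma A.1.** *For every $W$, we have $|\langle Z_W^2\rangle|\le8\varepsilon\|W\|^2$, $|\langle rZ_W\rangle|\le4\varepsilon\|W\|$ and $|\langle r^2\rangle|\le\varepsilon$.*

*Proof.* By homogeneity, assume $\|W\|=1$. The quadratic $p(t)=\langle(tZ_W-r)^2\rangle$ is bounded by $\varepsilon$ on $[0,1]$. Its coefficients of $t^2$, $t$ and $1$ are $2p(0)-4p(\frac12)+2p(1)$, $-3p(0)+4p(\frac12)-p(1)$ and $p(0)$. ∎

### A.2 Silencing a head

**Lemma A.2.** *Let $K\ge2$ and $b\in[K]$. Then $\|\langle I_bxx^{\sf T}\rangle\|_{\rm op}$ and $\|\langle I_brx\rangle\|$ are $O(\varepsilon)$. Moreover, for $g(y)=\max_{j\le K-1}u_j\cdot y$,*
$$\gamma\|\langle I_b\,x\,g(y)\rangle\|=O(\varepsilon)\Big(\sum_j\|u_j\|^2\Big)^{1/2}.$$

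*Proof.* By homogeneity, assume $\sum_j\|u_j\|^2\le1$. Assign the $u_j$ to the heads other than $b$, and put $w_b=v-3e_0$ with $\|v\|\le1$. Call this predictor $W(v)$. Its norm is less than $5$.

Since $w_b\cdot y\le\sqrt2-3<-\sqrt2\le g(y)$, we have $h_{W(v)}=g$. Hence $Z_{W(v)}=Z_{W(0)}+I_b\,v\cdot x$, and
$$\langle Z_{W(v)}^2\rangle=\langle Z_{W(0)}^2\rangle-2v\cdot\langle I_bx(3+\gamma g)\rangle+v^{\sf T}\langle I_bxx^{\sf T}\rangle v,$$
$$\langle rZ_{W(v)}\rangle=\langle rZ_{W(0)}\rangle+v\cdot\langle I_brx\rangle.$$
Applying Lemma A.1 at $v$, $-v$ and $0$ shows that every term here is $O(\varepsilon)$, uniformly in $v$. Finally, subtract $3\langle I_bx\rangle=3\langle I_bxx^{\sf T}\rangle e_0$ from $\langle I_bx(3+\gamma g)\rangle$. ∎

Consequently, for $K\ge2$,
$$\mathrm{err}_{\rm TD}(D,D')\le O(\varepsilon)+\gamma\max_b\sup_{\|W\|\le1}\|\langle I_b\,x\,h_W(y)\rangle\|.\tag{1}$$

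### A.3 Two facts about MDPs

A policy $\pi$ that is greedy for $Q$ satisfies $\|V^*-V^\pi\|_\infty\le2H\|Q-Q^*\|_\infty$ [18]. Every policy satisfies the performance difference identity [19]
$$V^*(s)-V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big)\ \Big|\ s_0=s\Big].\tag{2}$$

## B Proof of Theorem 4.1

### B.1 From ReLUs to a maximum of three

**Lemma B.1.** *Let $\nu$ be a finitely supported signed measure on $[-4,4]^2$ with total variation $O(1)$. Suppose that*
$$\Big|\int(\omega_0+\omega_1p+\omega_2q)_+\,d\nu(p,q)\Big|=O(\varepsilon\|\omega\|)\quad\text{for all }\omega\in\mathbb R^3.$$
*Then $\big|\int\max(0,p,q)\,d\nu\big|=O(\varepsilon\log^2(2/\varepsilon))$.*

*Proof.* Put $\ell=\log(2/\varepsilon)$ and $\lambda(t)=t\log|t|-t$, with $\lambda(0)=0$.

*Step 1: ridge functions with profile $\lambda$.* Let $\lambda_\varepsilon(t)=\frac t2\log(t^2+\varepsilon^2)-t$. Then $|\lambda_\varepsilon-\lambda|\le\varepsilon$ and $|\lambda_\varepsilon''(t)|\le3|t|/(t^2+\varepsilon^2)$, so $\int_{-16}^{16}|\lambda_\varepsilon''|=O(\ell)$. For $|t|\le16$, Taylor's formula gives
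$$\lambda_\varepsilon(t)=\lambda_\varepsilon(-16)+\lambda_\varepsilon'(-16)(t+16)_++\int_{-16}^{16}\lambda_\varepsilon''(u)(t-u)_+\,du.$$
Therefore every affine function $A$ with $|A|\le16$ on $[-4,4]^2$ satisfies
$$\Big|\int\lambda(A(p,q))\,d\nu\Big|=O(\varepsilon\ell).\tag{3}$$

*Step 2: an integral representation.* Write $\max(0,p,q)=\int_0^4(1-\mathbf 1\{p<z\}\mathbf 1\{q<z\})\,dz$ and expand the indicators in signs. This gives
$$\max(0,p,q)=1+\frac{p_++q_+}2-\frac14\int_0^4\operatorname{sgn}(p-z)\operatorname{sgn}(q-z)\,dz.$$
The first two terms contribute $O(\varepsilon)$.

For the last term, recall that $\int_0^\infty\log\left|\frac{1+c}{1-c}\right|\frac{dc}c=\frac{\pi^2}2$. Rescaling $c$, and then substituting $c\mapsto1/c$ on $(1,\infty)$, shows that for real $A,B\neq0$,
$$\operatorname{sgn}(AB)=\frac2{\pi^2}\int_0^1\Big(\log\Big|\frac{A+cB}{A-cB}\Big|+\log\Big|\frac{B+cA}{B-cA}\Big|\Big)\frac{dc}c.$$
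Both logarithms have the sign of $AB$, so Fubini's theorem applies when we take $A=q-z$ and $B=p-z$. By symmetry in $p$ and $q$, it suffices to bound
$$\int_0^1\frac{|\Psi(c)-\Psi(-c)|}c\,dc,\qquad\text{where}\quad\Psi(c)=\int\!\!\int_0^4\log|q+cp-(1+c)z|\,dz\,d\nu.\tag{4}$$

*Step 3: the estimate.* Since $\lambda'=\log|\cdot|$, we have $\Psi(c)=\Gamma(c)/(1+c)$, where
$$\Gamma(c)=\int\big[\lambda(q+cp)-\lambda(q+cp-4(1+c))\big]\,d\nu.$$
By (3), $|\Gamma|=O(\varepsilon\ell)$ on $[-1,1]$. Also $\Gamma(-1)=0$, and $\Gamma$ is $\frac12$-Hölder with constant $O(1)$, because $\lambda$ is so on $[-16,16]$. The integrand in (4) is therefore

- $O(c^{-1/2})$ for $c\le\frac12$,
- $O((1-c)^{-1/2})$ for $c\ge\frac12$, and
- $O\big(\varepsilon\ell/(c(1-c))\big)$ throughout.

Use the third bound on $[\varepsilon^2/4,\,1-\varepsilon^2/4]$ and the first two elsewhere. The total is $O(\varepsilon\ell^2)$. ∎

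### B.2 Completing the proof

Fix $b$, a unit vector $v$, and $W$ with $\|W\|\le1$. Define the linear functional $\Phi(g)=\gamma\langle I_b(v\cdot x)g(y)\rangle$, and put
$$R(y)=\max_{j\ge3}w_j\cdot y,\qquad p=w_1\cdot y-R(y),\qquad q=w_2\cdot y-R(y).$$
Then $h_W=R+\max(0,p,q)$ and $|p|,|q|\le4$. On functions of $(p,q)$, the functional $\Phi$ is integration against a finitely supported measure $\nu$ of total variation at most $2\sqrt2$.

For $\sigma\ge0$ and any $u$, Lemma A.2 gives
$$|\Phi(\max(u\cdot y,\sigma R))|=O(\varepsilon(\|u\|+\sigma)),\qquad|\Phi(R)|=O(\varepsilon),\qquad|\Phi(u\cdot y)|=O(\varepsilon\|u\|).$$
For the second bound, repeat one head of $R$. For the third, write $u\cdot y=(u\cdot y)_+-(-u\cdot y)_+$ and pad each term with zero heads, which is possible since $K-1\ge2$. No constant depends on $K$.

Now $\omega_0+\omega_1p+\omega_2q=u\cdot y-\sigma R$, with $u=\omega_0e_0+\omega_1w_1+\omega_2w_2$ and $\sigma=\omega_1+\omega_2$. Moreover,
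$$(u\cdot y-\sigma R)_+=\begin{cases}\max(u\cdot y,\sigma R)-\sigma R,&\sigma\ge0,\\ \max(-u\cdot y,|\sigma|R)+u\cdot y,&\sigma<0.\end{cases}$$
So $\nu$ satisfies the hypothesis of Lemma B.1, and $|\Phi(h_W)|=O(\varepsilon\log^2(2/\varepsilon))$. Together with (1), this proves the theorem. ∎

## C Proof of Theorem 4.2

Let $\eta=\mathrm{err}_{\rm TD}(D_{\rm train},D_{\rm syn})$ and $\Delta_b(v,W)=G_b(D_{\rm syn},v,W)-G_b(D_{\rm train},v,W)$. The constant coordinate shows that $\kappa\le1$, so $\xi'\le1$ implies $\eta\le\kappa/2$.

The difference of the two Gram matrices, applied to $v$, is $\frac12(\Delta_b(v,0)-\Delta_b(-v,0))$. It therefore has operator norm at most $\eta$, and
$$\Sigma_b':=\mathbb E_{D_{\rm syn}}[I_bxx^{\sf T}]\succeq(\kappa/2)I.$$

Suppose $\|Q_W\|_\infty\le2H$. Let $U=F_{D_{\rm train}}(W)$ and $U'=F_{D_{\rm syn}}(W)$. We have $\|\mathcal TQ_W\|_\infty\le1+2\gamma H=2H-1$, so $\|Q_U\|_\infty\le2H$. Since $\kappa\|W\|^2\le\mathbb E_{D_{\rm train}}Q_W^2$, and likewise for $U$, both norms are at most $N:=2H/\sqrt\kappa$.

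The map $\Delta_b-\Delta_b(0,0)$ is positively homogeneous, and $G_b(D_{\rm train},u_b,W)=0$. Hence
$$\Sigma_b'(u_b-u_b')=\Delta_b(u_b,W)=N\Delta_b(u_b/N,W/N)-(N-1)\Delta_b(0,0).$$
It follows that $\|u_b-u_b'\|\le4N\eta/\kappa$, and so $\|Q_U-Q_{U'}\|_\infty\le8\sqrt2H\eta\kappa^{-3/2}\le\xi'$. Thus
$$\|Q_{U'}-\mathcal TQ_W\|_\infty\le\xi+\xi'\qquad\text{and}\qquad\|Q_{U'}\|_\infty\le2H.$$

By induction these bounds hold at every step. Since $\mathcal T$ is a $\gamma$-contraction, the $t$-th iterate is within $H(\gamma^t+\xi+\xi')$ of $Q^*$. The greedy-policy bound in Appendix A.3 finishes the proof. ∎

## D Proof of Theorem 4.3

Let $m=K-1$, $J\ge3$ and $\delta=e^{-J}$. For $i\in[m]$, draw independently a uniform $T_i\in[0,J]$ and a uniform sign $s_i$. Put
$$M_i=e^{-T_i},\qquad Y=(s_iM_i)_{i\le m},\qquad\chi=\prod_is_i.$$

### D.1 A test that separates $K$ heads from $K-1$

**Lemma D.1.** *Fix an affine function $A$ on $\mathbb R^m$. With probability at least $1-K^4/J^2$ over the magnitudes $M_i$, the value $\operatorname{sgn}A(Y)$ depends on at most one of the signs $s_i$.*

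*Proof.* Write $A(Y)=c_0+\sum_ic_iY_i$, and assume $A\not\equiv0$. Consider the $K$ weights $a_0=|c_0|$ and $a_i=|c_i|M_i$. The conclusion holds if one weight exceeds the sum of the others. This happens almost surely if at most two coefficients are nonzero.

Otherwise, failure implies that the three largest weights $a_i\ge a_j\ge a_l>0$ satisfy $a_i\le a_j+Ka_l$. Then $(X,X')=(\log(a_i/a_j),\log(a_j/a_l))$ lies in the region
$$\{X'\ge0,\ 0\le X\le Ke^{-X'}\},$$
which has area $K$.

For a fixed triple, condition on one of its weights, choosing $a_0$ if it is present. Then $(X,X')$ is an area-preserving affine image of two independent uniform variables on $[0,J]$, so its density is at most $J^{-2}$. A union bound over at most $K^3$ triples proves the lemma. ∎

Define $\Lambda(g)=\delta^{-1}\,\mathbb E\big[\chi\,(g(Y+\delta e_m)-g(Y))\big]$.

**Lemma D.2.** *(i) If $g$ is a maximum of $m$ affine functions whose $m$-th slopes have magnitude at most $1$, then $|\Lambda(g)|\le K^6/J^2$.*

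*(ii) For $g_0(Y)=\max(0,Y_1,\dots,Y_m)$, we have $|\Lambda(g_0)|\ge6^{-m}$.*

*Proof.* In both cases, $\Lambda(g)$ is the average over $t\in(0,\delta)$ of $\mathbb E[\chi\,\partial_mg(Y+te_m)]$.

(i) For almost every $t$, we have $\partial_mg=\sum_kc_k\mathbf 1\{k\text{ is the first maximizer}\}$ with $|c_k|\le1$. For fixed $t$, each indicator is determined by the signs of $m-1$ affine functions of $Y$. By Lemma D.1, outside an event of probability $(m-1)K^4/J^2$ over the magnitudes, it depends on at most $m-1$ of the signs $s_i$. In that case its conditional correlation with $\chi$ is zero. Summing over the $m$ values of $k$ gives the bound.

(ii) Here $\partial_mg_0(Y+te_m)=\mathbf 1\{Y_m+t>\max(0,Y_1,\dots,Y_{m-1})\}$ almost everywhere. Since $t<\delta\le M_m$, this event requires $s_m=1$. Averaging over the signs gives
$$\mathbb E[\chi\,\partial_mg_0(Y+te_m)]=(-1)^{m-1}2^{-m}\Pr[M_i\ge M_m+t\text{ for all }i<m].$$
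The last event holds when $T_m\ge2J/3$ and $T_i\le J/3$ for all $i<m$, because then $M_i\ge2M_m$. So its probability is at least $3^{-m}$. ∎

### D.2 The datasets

Draw a uniform $\zeta\in\{0,1\}$, and put $P=Y+\zeta\delta e_m$ and $\tau=(2\zeta-1)\chi$. Then
$$\|P\|\le K,\qquad\mathbb E\tau=0,\qquad\mathbb E[\tau g(P)]=\delta\Lambda(g)/2.$$
Let $\alpha=\delta/J^2$, with $J$ large enough that $\alpha K\le\frac12$. Independently draw uniform $z\in[-\frac12,\frac12]$ and $a\in\{1,2\}$, and let $\sigma=I_1-I_2$. For $\theta=\pm1$, let $D_\theta$ be the law of the transition with action $a$ and
$$x=(1,\mathbf 0,\theta\sigma\tau),\qquad r=0,\qquad y=(1,\alpha P,z).$$
We first work with these laws, and pass to finite datasets at the end.

*The losses are close.* Let $\|W\|\le1$, and write $w_b=(\beta_b,u_b,k_b)$ according to the three blocks above. The residual is $\beta_a+\theta\sigma\tau k_a-\gamma h_W(y)$. Since $a$ is independent of $(\tau,y)$ and $\mathbb E\tau=0$,
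$$L(D_+,W)-L(D_-,W)=-2\gamma(k_1-k_2)\,\mathbb E[\tau h_W(y)].$$
Assume $k_1\ne k_2$, and condition on $z$.

If $|\beta_1-\beta_2+(k_1-k_2)z|>2\alpha K$, then one of the first two heads dominates the other for every $P$. So $h_W$ is a maximum of $m$ affine functions of $P$ with slopes at most $\alpha$. Lemma D.2(i) gives
$$|\mathbb E[\tau h_W\mid z]|\le\alpha\delta K^6/(2J^2)=\alpha^2K^6/2.$$

The remaining values of $z$ have probability at most $4\alpha K/|k_1-k_2|$. For them, subtracting the value of $h_W$ at $P=0$ gives $|\mathbb E[\tau h_W\mid z]|\le\alpha K$. Altogether,
$$\mathrm{err}_{\rm Bell}(D_+,D_-)\le2K^6\alpha^2+8K^2\alpha^2\le3K^6\alpha^2.$$

*The updates differ.* Choose the unit-norm predictor with $h_W(y)=\alpha g_0(P)/\sqrt m$. The last coordinate of $G_1(D_\theta,0,W)$ is $-\frac{\gamma\theta}2\mathbb E[\tau h_W]$. By Lemma D.2(ii),
$$\mathrm{err}_{\rm TD}(D_+,D_-)\ge\frac{\gamma\alpha\delta}{2\cdot6^m\sqrt m}=\frac{\gamma\alpha^2J^2}{2\cdot6^m\sqrt m}.$$

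For $\varepsilon$ below a constant depending on $K$, choose $J$ so that $3K^6\alpha^2=\varepsilon/2$. Then $J=\Theta(\log(1/\varepsilon))$, which gives the claimed rate. Larger $\varepsilon$ are covered by decreasing $c_K$.

Finally, the integrands defining both errors are uniformly Lipschitz on the compact space of transitions. Both errors are therefore continuous under weak convergence, and sufficiently fine approximations of $D_\pm$ by finite datasets prove the theorem. ∎

## E Proof of Theorem 4.4

### E.1 Upper bound

**Lemma E.1.** *Let $C(u)=\sum_{i=1}^Nz_i|u\cdot y_i|$, where $\sum_i\|z_i\|\|y_i\|\le M$. If $|u\cdot C(u)|\le\eta$ for all unit $u$, then $\|C(u)\|=O(N\sqrt{M\eta})$ for all unit $u$.*

*Proof.* We may assume $\eta\le M$. It suffices to bound $v\cdot C(u)$ for orthonormal $u,v$. Put
$$u_t=u\cos t+v\sin t,\qquad v_t=\tfrac d{dt}u_t,\qquad f(t)=u_t\cdot C(u_t),\qquad T(t)=v_t\cdot C(u_t).$$
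The function $T$ is Lipschitz, and $T(\pi)=-T(0)$ because $C$ is even.

Each $u_t\cdot y_i$ changes sign at most once on $(0,\pi)$. So $[0,\pi]$ splits into at most $N+1$ intervals, on each of which $C(u_t)=Su_t$ for a fixed matrix $S$ with $\|S\|_{\rm op}\le M$. On such an interval,
$$\tau=u_t^{\sf T}Su_t+v_t^{\sf T}Sv_t$$
is constant, $|\tau|\le2M$, and $T'=\tau-2f$.

If the interval has midpoint $t$ and length $2h$, then $u_{t\pm h}=u_t\cos h\pm v_t\sin h$ gives
$$f(t+h)+f(t-h)-2\cos(2h)f(t)=2\tau\sin^2h.$$
Thus $|\tau|\le2\eta/\sin^2h\le\pi^2\eta/(2h^2)$. The geometric mean of the two bounds on $|\tau|$ gives $2h|\tau|\le2\pi\sqrt{M\eta}$. Integrating $T'$ over $[0,\pi]$ now yields
$$2|T(0)|\le2\pi(N+1)\sqrt{M\eta}+2\pi\eta.\qquad∎$$

To prove part (a), write $w_{1}=v+u$ and $w_2=v-u$ with $\|u\|,\|v\|\le1$, and let $\sigma=I_1-I_2$. Then $h_W(y)=v\cdot y+|u\cdot y|$, and
$$Z_{-W}^2-Z_W^2=4\gamma\big(v\cdot(x-\gamma y)+\sigma u\cdot x\big)|u\cdot y|.$$
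Lemma A.1, first with $v=0$ and then with general $v$, gives
$$\gamma\big|\langle\sigma(u\cdot x)|u\cdot y|\rangle\big|=O(\varepsilon),\qquad\gamma\big\|\langle(x-\gamma y)|u\cdot y|\rangle\big\|=O(\varepsilon).\tag{5}$$

The constant coordinate of $x-\gamma y$ is $1-\gamma$. By homogeneity, $\gamma|\langle|u\cdot y|\rangle|=O(H\varepsilon\|u\|)$ for every $u$. For $|t|\le2$,
$$t|t|=4|t+2|-8+\int_{-2}^2\operatorname{sgn}(c)\,|t-c|\,dc.$$
Apply this with $t=u\cdot y$, absorbing the shifts into the bias coordinate. It gives $\gamma|\langle(u\cdot y)|u\cdot y|\rangle|=O(H\varepsilon)$ for $\|u\|\le1$. Combining this with both parts of (5), and using $I_b=(1\pm\sigma)/2$, we obtain
$$\gamma\big|\langle I_b(u\cdot x)|u\cdot y|\rangle\big|=O(H\varepsilon).$$

Lemma E.1 now applies to $C(u)=\gamma\langle I_b\,x\,|u\cdot y|\rangle$, with $N\le2n$ and $M=4$. It gives $\|C(u)\|=O(n\sqrt{H\varepsilon})$. The linear part $v\cdot y$ of $h_W$ contributes $O(\varepsilon)$ by Lemma A.2. Part (a) follows from (1).

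### E.2 Two MDPs with nearly equal Bellman losses

Fix $N\ge1$. Let $U_+$ be uniform on $\{\frac{2i-1}{2N}:i\in[N]\}$, and let $U_-$ be its reflection. The states are $0$, $\pm1$ and the points in these two supports. The actions are $\sigma=\pm1$, the reward is $(1+s)/2$, and $\psi(s)=\alpha s$ with $\alpha\in(0,1]$.

Write $\delta_s$ for the point mass at $s$. For $s=\pm1$, let
$$A_s=\tfrac12\delta_s+\tfrac12U_{-s},\qquad B_s=\tfrac12\delta_0+\tfrac12U_s.$$
For $\theta=\pm1$, the MDP $\mathcal M_\theta$ has
$$P_\theta(\cdot\mid s,\sigma)=\tfrac13\delta_0+\tfrac13\delta_{\sigma s}+\tfrac13\begin{cases}A_s,&\sigma=\theta,\\B_s,&\sigma=-\theta.\end{cases}$$
At any other state $s$, it mixes the kernels at $1$ and $-1$ with weights $(1\pm s)/2$.

The dataset $D_\theta$ contains $6N$ transitions from each $(s,\sigma)\in\{\pm1\}^2$, with next states in their exact proportions. Its size is $24N$.

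We have $A_s-B_s=\frac14(\rho+s\nu)$, where
$$\rho=\delta_{-1}-2\delta_0+\delta_1,\qquad\nu=\delta_1-\delta_{-1}+2U_--2U_+.$$
Both $\rho$ and $\nu$ annihilate affine functions. For $(D,D')=(D_+,D_-)$,
$$\langle f\rangle=\frac1{48}\sum_{s,\sigma=\pm1}\sigma\int f(s,\sigma,t)\,d(\rho+s\nu)(t).\tag{6}$$

Write a predictor of norm at most $1$ as $Q(s,\sigma)=v(s)+\sigma u(s)$, where $v$ is affine and $u(s)=u_0+u_1s$ with $|u_1|\le\alpha$. Its residual is
$$\sigma u(s)+\big[v(s)-\tfrac{1+s}2-\gamma v(t)-\gamma|u(t)|\big].$$
Only the cross term of its square survives in (6). Hence
$$L(D_+,W)-L(D_-,W)=-\frac\gamma6\int|u|\,d(u_0\rho+u_1\nu).$$
Let $g=u|u|$, so that $g'=2u_1|u|$. The point masses at $0$ and $\pm1$ contribute
$$g(1)-2g(0)+g(-1)=2u_1\Big(\int_0^1|u|\,dt-\int_{-1}^0|u|\,dt\Big).$$
The measures $U_\pm$ contribute the negative of the same expression, with each integral replaced by its midpoint rule. That rule is exact on every cell except at most one, which contains the root of $u$. On that cell its error is at most $|u_1|/(4N^2)$. Therefore
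$$\mathrm{err}_{\rm Bell}(D_+,D_-)\le\alpha^2/(12N^2).\tag{7}$$

Next take $v=0$ and $u(t)=\alpha t/\sqrt2$. By (6), the constant coordinates of $G_+(D_\pm,0,W)$ differ by $\frac\gamma{24}\int|u|\,d\rho\ge\gamma\alpha/24$. Choosing $N=\lfloor n/24\rfloor$ and $\alpha=\min\{1,N\sqrt\varepsilon\}$ proves part (b).

### E.3 The learned policies

Take $\alpha=1$ and $n=24N$, so that the bound in (7) is $48/n^2$. Each Gram matrix equals $I/2$. In $\mathcal M_\theta$, the function $\mathcal TQ(\cdot,\sigma)$ is affine for every $Q$, and $D_\theta$ gives its exact values at $\pm1$. So $D_\theta$ is $(1/2,0)$-adequate for $\mathcal M_\theta$, and FQI on $D_\theta$ is value iteration in $\mathcal M_\theta$.

Write its limit as $Q^*_\theta(s,\sigma)=v(s)+\sigma u(s)$. Let $V=v+|u|$ and $\Delta=V(1)-V(-1)$. The Bellman equations at $s=\pm1$ give
$$u(s)=\frac\gamma6\Big[V(s)-V(-s)+\frac\theta4\int|u|\,d(\rho+s\nu)\Big],\qquad v(1)-v(-1)=1+\frac{\gamma\Delta}{12}.$$
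Since $\int|u|\,d\rho=2(|u_1|-|u_0|)_+$ and $\big||u(1)|-|u(-1)|\big|\le2|u_0|$, these imply
$$u_0=\frac{\gamma\theta}{12}(|u_1|-|u_0|)_+,\qquad u_1=\frac\gamma6\Big[\Delta+\frac\theta4\int|u|\,d\nu\Big],\qquad\Big(1-\frac\gamma{12}\Big)\Delta\ge1-2|u_0|.$$
The measure $\nu$ annihilates the even function $|u_1t|$ and has total variation $6$. Thus $|\int|u|\,d\nu|\le6|u_0|$.

If $|u_0|\le1/7$, then $\Delta\ge5/7$, and so $u_1\ge\gamma/12$. The first relation then gives $|u_0|\ge\gamma u_1/13\ge\gamma^2/156$. The bound $|u_0|\ge\gamma^2/156$ is immediate if $|u_0|>1/7$. In both cases $u_0$ has the sign of $\theta$.

The optimal action at state $0$ of $\mathcal M_\theta$ is therefore $\theta$, with a gap of at least $\gamma^2/78$. Let the true MDP be $\mathcal M_+$, and take $D_{\rm train}=D_+$ and $D_{\rm syn}=D_-$. For all large $t$, the policy $\pi_t$ chooses $-1$ at state $0$. Starting from $0$, it is at $0$ with probability at least $1/3$ at every time. By (2), it loses at least $\gamma^2H/234$. This proves part (c). ∎

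## F Proof of Theorem 4.5

**(a)** Embed three states as the cube roots of unity in $\mathbb R^2$. Let $D$ traverse the three-cycle in one direction and $D'$ in the other, with zero rewards. Both losses equal
$$\tfrac13\sum_i\big[(1+\gamma^2)Q(s_i)^2-2\gamma Q(s_i)Q(s_{i+1})\big].$$
If $R$ is rotation by $2\pi/3$, then $\langle\psi(s)\psi(s')^{\sf T}\rangle=\pm\frac12(R^{\sf T}-R)$. This matrix has operator norm $\sqrt3/2$, so $\mathrm{err}_{\rm TD}\ge\gamma\sqrt3/2$.

**(b)** The states are $s\in\{\pm1\}^2$, and the reward is $(1+s_1)/2$. Fix a surjection $a\mapsto\sigma_a$ from $[K]$ to $\{\pm1\}$. For $\theta=\pm1$, define
$$P_\theta(t\mid s,a)=\frac14\Big(1+\frac{\gamma\theta s_2t_1+\sigma_at_2+\theta t_1t_2}3\Big).$$
Given $(s,a)$, the means of $t_1$, $t_2$ and $t_1t_2$ are $\gamma\theta s_2/3$, $\sigma_a/3$ and $\theta/3$. Let $D_\theta$ be uniform over $(s,a)$, with next states in their exact proportions. This is possible because $\gamma$ is rational. The mean of $(s,e_a,r,t)$ does not depend on $\theta$.

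A linear predictor has the form $Q(s,a)=w\cdot s+\beta_a$. With $z=s-\gamma t$, its residual is
$$w\cdot z+\beta_a-\gamma\max_b\beta_b-(1+s_1)/2.$$
So its loss depends only on the first and second moments of $(z_1,z_2,s_1)$ given $a$. These are
$$\mathbb Ez_1=\mathbb Es_1=\mathbb Es_1z_2=0,\quad\mathbb Ez_2=-\tfrac{\gamma\sigma_a}3,\quad\mathbb Ez_1^2=\mathbb Ez_2^2=1+\gamma^2,\quad\mathbb Es_1z_1=\mathbb Es_1^2=1,$$
$$\mathbb Ez_1z_2=-\gamma\cdot\tfrac{\gamma\theta}3+\gamma^2\cdot\tfrac\theta3=0.$$
None of them depends on $\theta$, so the two Bellman losses coincide.

On the other hand,
$$\mathcal T_\theta Q(s,a)=\frac{1+s_1}2+\gamma\Big(\frac{\gamma\theta w_1s_2}3+\frac{w_2\sigma_a}3+\max_b\beta_b\Big)$$
is again a linear predictor. Hence FQI on $D_\theta$ is value iteration for $P_\theta$. Its limit has $w_1=\frac12$, $w_2=\gamma^2\theta/6$ and $\beta_a=\text{const}+\gamma^3\theta\sigma_a/18$.

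At every state, the actions with $\sigma_a=\theta$ are optimal, and all others have gap $\gamma^3/9$. Let the true kernel be $P_+$, and take $D_{\rm train}=D_+$ and $D_{\rm syn}=D_-$. The policy eventually learned from $D_-$ incurs this gap at every step. By (2), it loses $\gamma^3H/9$, which is the largest possible loss. ∎

## G Proof of Theorem 4.6

Suppose conditions 1 and 2 hold. Summing the constant coordinate in condition 2 over $b$ shows that $y$ has the same law in both datasets. Every term in the expansion of $L$ then has the same average over $D$ and $D'$.

Conversely, suppose $\mathrm{err}_{\rm Bell}(D,D')=0$. Letting $\varepsilon\to0$ in Lemmas A.1 and A.2 gives condition 1, and also $\langle rZ_W\rangle=0$ for all $W$. Letting $\varepsilon\to0$ in Theorem 4.1 or Theorem 4.4(a) gives $\mathrm{err}_{\rm TD}(D,D')=0$. Taking $W=(u,0,\dots,0)$ and using condition 1, we obtain
$$\langle I_b\,x\,(u\cdot y)_+\rangle=0\qquad\text{and}\qquad\langle r\,(u\cdot y)_+\rangle=0\qquad\text{for all }u.$$
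Distinct vectors $y$ with constant coordinate $1$ are not parallel. The functions $u\mapsto(u\cdot y)_+$ thus fail to be differentiable on distinct hyperplanes, and so are linearly independent. This gives condition 2.

Finally, suppose $D$ has $n$ transitions with distinct $y$, and $|D'|\le n$. Since $y$ has the same law in both, $D'$ contains each of these vectors exactly once. Condition 2 then determines the corresponding $a$, $x$ and $r$, so $D'=D$. ∎
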